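\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\toset}{\rightrightarrows}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

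\title{Strong Convergence of Backward Penalty Schemes: A Sharp Criterion for Paramonotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The backward penalty schemes of Banert and Bo\c{t} approach a zero of $M=A+D+N_C$, where $C$ is the set of zeros of a maximally monotone operator $B$. Under a hypothesis on the Fitzpatrick function of $B$, the averaged iterates converge weakly to some $u\in S=\zer M$. We ask which properties of $M$ make the convergence strong. If the cone $\spn(S-S)+\RR_+Mu$ and some finite-dimensional subspace add up to the whole space, then the averages converge strongly, and for paramonotone $M$ so do the iterates. For paramonotone $M$ and a proper closed affine subspace $C$, this condition cannot be weakened. If it fails at a solution, then for every $B$, all nonsummable step sizes and all penalty parameters, one can write $M=A+N_C$ in such a way that, from a suitable starting point, neither the iterates nor their averages converge in norm. The operator $A$ can be chosen as a subdifferential when $M$ is the subdifferential of a well-posed convex function with a bounded set of minimizers.\vspace{1ex}

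\noindent\textbf{Key Words.} backward penalty algorithm, strong convergence, ergodic convergence, paramonotone operator, Fitzpatrick function\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H05, 47J25, 65K05, 90C25

\section{Introduction and preliminaries}

\subsection{Motivation}

Consider, in a real Hilbert space $\Hh$, the inclusion
\begin{equation}\label{eq:problem}
0\in Mx,\qquad M:=A+D+N_C,
\end{equation}
where $A$ and $B$ are maximally monotone, $D$ is monotone and Lipschitz continuous, and $C=\zer B$. Building on \cite{ACP,BC}, Banert and Bo\c{t} \cite{BB} introduced two schemes for \eqref{eq:problem} that access the constraint through the resolvent of $B$. Under the hypotheses \eqref{eq:H} recalled below, they proved that weighted averages of the iterates converge weakly to a solution. They also proved that the iterates converge strongly if $A$ is strongly monotone.

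This last assumption refers to one way of writing the problem. The same operator $M$ arises from many different choices of $A$ and $D$. We ask which properties of $M$ itself turn the weak convergence into strong convergence. The answer involves, for $u\in S:=\zer M$, the convex cone
\[
K_u:=\spn(S-S)+\RR_+Mu
\]
and the \emph{cone condition} at $u$:
\begin{equation}\label{eq:K}
K_u+E=\Hh\quad\text{for some finite-dimensional subspace }E\subseteq\Hh.\tag{K}
\end{equation}

In Section~\ref{sec:pos} we prove that, under \eqref{eq:H}, the averages converge strongly if \eqref{eq:K} holds at their weak limit. If $M$ is paramonotone, so do the iterates. No further assumption on $A$, $B$ or $C$ is needed.

In Section~\ref{sec:neg} we show that nothing better is true when $M$ is paramonotone and $C$ is a proper closed affine subspace. For \emph{every} such $M$ that violates \eqref{eq:K} at a solution, every $B$ with $\zer B=C$ and all admissible parameters, we construct a decomposition $M=A+N_C$ and a starting point for which even the averages fail to converge in norm. In this setting, \eqref{eq:K} therefore characterizes the operators for which strong convergence holds for every splitting (Theorem~\ref{thm:char}). In Section~\ref{sec:convex} we obtain the same characterization within convex minimization, for well-posed functions with a bounded set of minimizers. The examples in Section~\ref{sec:ex} show that $\ell^1$-regularization always yields \eqref{eq:K}, whereas compact sublevel sets and finite termination of the proximal point algorithm do not.

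Later work on penalty methods obtains strong convergence from the strong monotonicity of one of the operators \cite{CNP} or from an added Tikhonov term \cite{QSP}. For a single operator, two classical sufficient conditions are $\operatorname{int}S\neq\emptyset$ for the flow \cite{Brezis} and $0\in\operatorname{int}Mu$ for the proximal point algorithm \cite{Rockafellar}. Both are special cases of \eqref{eq:K}. Conditions of this type also appear in the theory of compactly epi-Lipschitzian convex sets \cite{BLM}.

Weak convergence without strong convergence is known for firmly nonexpansive iterations \cite{GL}, subgradient flows \cite{Baillon}, the proximal point algorithm \cite{Guler}, alternating projections \cite{Hundal} and the Douglas--Rachford algorithm \cite{BuiCombettes}. The results closest to our negative one are those of Bauschke and Tung \cite{BT1,BT2}, who show that the Ces\`aro means of firmly nonexpansive iterations and of alternating projections need not converge strongly. In all these works the problem is designed together with the orbit. Here the problem is prescribed, and we determine whether it admits such an orbit.

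We borrow three devices from the literature. A path along quarter circles between orthonormal vectors, lying slightly above a hyperplane, is used in \cite{Hundal}. An orbit is extended to an operator in \cite{GL,BT1}. A curve is slowed down until it becomes a gradient orbit in \cite{DL}.

\subsection{Notation and preliminary results}

Our terminology follows \cite{BCbook}. We write $\BB$ for the closed unit ball, $\RR_+=[0,+\infty)$, and $J_M=(\Id+M)^{-1}$. For a nonempty closed convex set $C$, the symbols $P_C$, $d_C$, $\delta_C$, $\sigma_C$ and $N_C$ denote its projection, distance function, indicator function, support function and normal cone. The Fitzpatrick function of $B$ is
\[
\varphi_B(x,p)=\sup\{\ip{x}{b}+\ip{y}{p}-\ip{y}{b}\mid (y,b)\in\Graph B\}.
\]

A monotone operator $M$ is \emph{paramonotone} if $m\in Mx$, $m'\in Mx'$ and $\ip{m-m'}{x-x'}=0$ imply $m'\in Mx$ and $m\in Mx'$. Subdifferentials of proper convex functions, strictly monotone operators and cocoercive operators are paramonotone, and so are sums of paramonotone operators. The values and the set of zeros of a maximally monotone operator are closed and convex. Maximal monotonicity is preserved when a monotone Lipschitz continuous operator on $\Hh$ is added.

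Let $(\lambda_n)_{n\in\NN}$ be positive and not summable. For a sequence $(x_n)$ in $\Hh$ we put
\[
\tau_n=\sum_{k=1}^n\lambda_k,\qquad z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k .
\]
A real sequence $(\xi_n)$ \emph{vanishes in the mean} if $\tau_n^{-1}\sum_{k\le n}\lambda_k|\xi_k|\to0$. A subset of $\NN$ is \emph{negligible} if its characteristic sequence vanishes in the mean. A bounded sequence vanishes in the mean if and only if $\{n\mid |\xi_n|>\varepsilon\}$ is negligible for every $\varepsilon>0$.

We say that $(\xi_n)$ has \emph{bounded variation} if $\sum_n|\xi_n-\xi_{n-1}|<+\infty$. This property passes to subsequences. It holds whenever $(\xi_n)$ is bounded below and $\sum_n(\xi_n-\xi_{n-1})^+<+\infty$.

The next lemma is the source of compactness in our convergence proofs.

\begin{lemma}\label{lem:hump}
Let $\Hh=V+Q+E$, where $V$ is a linear subspace, $Q$ is a cone and $E$ is a finite-dimensional subspace. Let $y_j\weakto0$ and $0<\omega_j\to0$. Suppose that $(\ip{q}{y_j})_j$ has bounded variation for every $q\in V$, and that $\sup_j\ip{m}{y_j}/\omega_j<+\infty$ for every $m\in Q$. Then $y_j\to0$.
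\end{lemma}

\begin{proof}
Suppose not. Passing to a subsequence, we may assume that
\[
\norm{y_j}\ge\eta>0,\qquad \omega_j+\norm{P_Ey_j}\le2^{-j},\qquad |\ip{y_i}{y_j}|\le2^{-i-j}\quad(i\ne j).
\]
Then $\norm{\sum_jt_jy_j}^2\le(1+\sup_j\norm{y_j}^2)\sum_jt_j^2$ for every finitely supported $(t_j)$. Hence $\sum_jt_jy_j$ converges for every $(t_j)\in\ell^2$, and, by duality, $(\ip{q}{y_j})_j\in\ell^2$ for every $q\in\Hh$.

Put $h=\sum_{l\ge1}l^{-1}y_{l^4}$, so that $\ip{h}{y_{l^4}}\ge\eta^2/l-2^{-l^4}$. Write $h=q+m+e$ with $q\in V$, $m\in Q$ and $e\in E$, and set $b_j=\ip{q}{y_j}$. There is a constant $\kappa$ such that $b_j\ge\ip{h}{y_j}-\kappa2^{-j}$ for all $j$. At least $l^3$ integers lie strictly between $l^4$ and $(l+1)^4$, so one of them, say $j_l$, satisfies $|b_{j_l}|\le\norm{b}_{\ell^2}\,l^{-3/2}$. The variation of $(b_j)$ is therefore at least
\[
\sum_{l\ge1}|b_{l^4}-b_{j_l}|\ge\sum_{l\ge1}\Bigl(\frac{\eta^2}{l}-(1+\kappa)2^{-l^4}-\frac{\norm{b}_{\ell^2}}{l^{3/2}}\Bigr)=+\infty,
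\]
which is a contradiction.
\end{proof}

\section{Strong convergence under the cone condition}\label{sec:pos}

We treat the two schemes of \cite{BB} together.

\begin{problem}\label{prob:main}
Let $A,B:\Hh\toset\Hh$ be maximally monotone with $C:=\zer B\neq\emptyset$, and let $D:\Hh\to\Hh$ be monotone and $L$-Lipschitz continuous. Find a point of $S=\zer M$, where $M=A+D+N_C$.
\end{problem}

\begin{algorithm}\label{alg:main}
Fix $\theta\in\{0,1\}$, positive sequences $(\lambda_n)_{n\in\NN}$ and $(\beta_n)_{n\in\NN}$, and $x_0\in\Hh$. For $n\ge1$ compute
\begin{align*}
w_n&=J_{\lambda_nA}(x_{n-1}-\lambda_nDx_{n-1}),\\
x_n&=J_{\lambda_n\beta_nB}\bigl(w_n+\theta\lambda_n(Dx_{n-1}-Dw_n)\bigr).
\end{align*}
\end{algorithm}

The hypotheses are those of \cite{BB}:
\begin{equation}\label{eq:H}
\left.\begin{minipage}{12.4cm}
\begin{enumerate}[label=(\roman*)]
\item $A+N_C$ is maximally monotone and $S\neq\emptyset$;
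\item $\displaystyle\sum_{n\in\NN}\lambda_n\beta_n\Bigl(\sup_{c\in C}\varphi_B\Bigl(c,\frac p{\beta_n}\Bigr)-\sigma_C\Bigl(\frac p{\beta_n}\Bigr)\Bigr)<+\infty$ for all $p\in\Ran N_C$;
\item $(\lambda_n)_{n\in\NN}\in\ell^2\setminus\ell^1$.
\end{enumerate}
\end{minipage}\right\rbrace\tag{H}
\end{equation}

\begin{remark}
(a) For $\theta=0$ we recover \cite[Algorithm 1]{BB}. The cocoercivity of $D$ assumed there will not be needed. For $\theta=1$ we recover \cite[Algorithm 2]{BB} with the index of the iterates shifted by one. By Lemma~\ref{lem:facts}(a) below, this shift changes $z_n$ only by $O(1/\tau_n)$. The two schemes coincide if $D=0$.

(b) By (i), $M$ is maximally monotone. For $c\in C$, $p\in N_C(c)$ and $\beta>0$ put
\[
G_{c,p}(\beta):=\sup_{(y,b)\in\Graph B}\ip{p-\beta b}{y-c}=\beta\bigl(\varphi_B(c,p/\beta)-\sigma_C(p/\beta)\bigr).
\]
Since $0\in Bc$, the function $G_{c,p}$ is nonnegative and nonincreasing. By (ii), we have $\sum_n\lambda_nG_{c,p}(\beta_n)<+\infty$.
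\end{remark}

We start with a common version of the basic estimates in \cite{BB}.

\begin{lemma}\label{lem:basic}
Let $c\in C$, $v\in(A+D)c$, $p\in N_C(c)$ and $m=v+p$. If $\lambda_nL\le1/12$, then
\begin{multline}\label{eq:basic}
\norm{x_n-c}^2-\norm{x_{n-1}-c}^2+\tfrac18\norm{x_n-x_{n-1}}^2+2\lambda_n\ip{m}{x_n-c}\\
\le2\lambda_nG_{c,p}(\beta_n)+4\lambda_n^2\bigl(\norm v^2+L^2\norm{x_{n-1}-c}^2\bigr).
\end{multline}
\end{lemma}

\begin{proof}
Put $d=Dx_{n-1}-Dw_n$, $X=\norm{x_{n-1}-w_n}$, $Y=\norm{w_n-x_n}$ and $R=\norm{x_{n-1}-c}$. There are $a\in(A+D)w_n$ and $b\in Bx_n$ with
\[
x_{n-1}-w_n=\lambda_n(a+d),\qquad w_n-x_n=\lambda_n(\beta_nb-\theta d).
\]
Expanding $\norm{x_{n-1}-c}^2$ around $w_n$ and $\norm{w_n-c}^2$ around $x_n$ gives
\begin{multline*}
\norm{x_n-c}^2-R^2+X^2+Y^2+2\lambda_n\ip{a}{w_n-c}+2\lambda_n\beta_n\ip{b}{x_n-c}\\
=-2\lambda_n\ip{d}{w_n-c-\theta(x_n-c)}.
\end{multline*}
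The right-hand side is at most $2\lambda_nLX(R+X+Y)\le4\lambda_n^2L^2R^2+\frac12X^2+\frac1{12}Y^2$. By the monotonicity of $A+D$,
\[
2\lambda_n\ip{a}{w_n-c}\ge2\lambda_n\ip{v}{w_n-c}\ge2\lambda_n\ip{v}{x_n-c}-4\lambda_n^2\norm v^2-\tfrac14Y^2 .
\]
Moreover, $\beta_n\ip{b}{x_n-c}\ge\ip{p}{x_n-c}-G_{c,p}(\beta_n)$. Combining these estimates with $X^2+Y^2\ge\frac12\norm{x_n-x_{n-1}}^2$ yields \eqref{eq:basic}.
\end{proof}

Part (a) of the next lemma contains the ergodic convergence proved in \cite[Theorems 1 and 3]{BB}.

\begin{lemma}\label{lem:facts}
Under \eqref{eq:H} the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item The sequence $(x_n)$ is bounded, $\sum_n\norm{x_n-x_{n-1}}^2<+\infty$, and $(\norm{x_n-c}^2)$ has bounded variation for every $c\in S$. The averages $z_n$ converge weakly to some $u\in S$.
\item For every $q\in\spn(S-S)$, the sequence $(\ip{q}{x_n-u})$ has bounded variation and tends to $0$.
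\item For every $(c,m)\in\Graph M$ there is a summable sequence $\varepsilon_n\ge0$ such that
\[
\lambda_n\ip{m}{x_n-c}-\ip{x_n-x_{n-1}}{c-u}\le\varepsilon_n\qquad\text{for all }n\in\NN.
\]
\item There are numbers $\omega_n>0$ such that $\{n\mid\omega_n>\varepsilon\}$ is negligible for every $\varepsilon>0$, and $\sup_n\ip{m}{x_n-u}/\omega_n<+\infty$ for every $m\in Mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:basic} holds for all large $n$. For $c\in S$ and $m=0$ it bounds $\norm{x_n-c}^2$ by $(1+4L^2\lambda_n^2)\norm{x_{n-1}-c}^2$ plus a summable term, so $(x_n)$ is bounded. Consequently, the right-hand side of \eqref{eq:basic} is summable for every $(c,m)\in\Graph M$. The case $m=0$ now gives the first sentence of (a).

Summing \eqref{eq:basic} and dividing by $\tau_n$, we get $\limsup_n\ip{m}{z_n-c}\le0$ for all $(c,m)\in\Graph M$. By maximality, every weak cluster point of $(z_n)$ lies in $S$. For $c,c'\in S$, the sequence $2\ip{x_n}{c'-c}$ differs by a constant from $\norm{x_n-c}^2-\norm{x_n-c'}^2$. It thus has bounded variation, and $2\ip{z_n}{c'-c}$ converges to the same limit. Hence $(z_n)$ has only one weak cluster point. This proves (a) and (b).

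Statement (c) follows from \eqref{eq:basic}, (a) and the identity
\[
\norm{x_n-c}^2-\norm{x_{n-1}-c}^2=\norm{x_n-u}^2-\norm{x_{n-1}-u}^2-2\ip{x_n-x_{n-1}}{c-u}.
\]

For (d), put
\[
\Delta_n=\bigl|\norm{x_n-u}^2-\norm{x_{n-1}-u}^2\bigr|,\qquad
\Lambda_n=\sum_{k:\,\beta_k\le\beta_n}\lambda_k,\qquad
\omega_n=\lambda_n+\frac{\Delta_n}{\lambda_n}+\frac1{\Lambda_n},
\]
with $1/\infty=0$. Since $G_{u,p}$ is nonincreasing, $G_{u,p}(\beta_n)\le\Lambda_n^{-1}\sum_k\lambda_kG_{u,p}(\beta_k)$ for all $p\in N_C(u)$. Dividing \eqref{eq:basic} with $c=u$ by $2\lambda_n$ therefore shows that $\ip{m}{x_n-u}/\omega_n$ is bounded above.

It remains to see that, for every $\varepsilon>0$, the sum of the $\lambda_n$ over each of the sets $\{\lambda_n>\varepsilon\}$, $\{\Delta_n>\varepsilon\lambda_n\}$ and $\{\Lambda_n<1/\varepsilon\}$ is finite. For the first two sets this follows from $\lambda_n\to0$ and $\sum_n\Delta_n<+\infty$. If $I$ is a finite subset of the third set and $n\in I$ has the largest $\beta_n$, then $\sum_{k\in I}\lambda_k\le\Lambda_n<1/\varepsilon$.
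\end{proof}

\begin{theorem}\label{thm:avg}
Let $(x_n)$ be generated by Algorithm~\ref{alg:main}, assume \eqref{eq:H}, and let $u$ be the weak limit of $(z_n)$. If \eqref{eq:K} holds at $u$, then the closed linear span $W$ of $K_u$ has finite codimension, $\norm{P_W(x_n-u)}$ vanishes in the mean, and $z_n\to u$ strongly.
\end{theorem}

\begin{proof}
After a translation, $u=0$. Write $K=K_0$. Since $W+E=\Hh$, the space $W^\perp$ is finite-dimensional.

Let $E_0=E\cap(K-K)$. Choose a basis of $E_0$ of the form $k_i-k_i'$ with $k_i,k_i'\in K$, and put $k_0=\sum_i(k_i+k_i')\in K$. We claim that, for $y\in\Hh$,
\begin{equation}\label{eq:polar}
\ip{k}{y}\le0\ \text{ for all }k\in K\quad\text{and}\quad\ip{k_0}{y}=0\qquad\Longrightarrow\qquad y\in W^\perp .
\end{equation}
Indeed, such a $y$ is orthogonal to all $k_i$ and $k_i'$, and hence to $E_0$. For $k\in K$, condition \eqref{eq:K} gives $-k=k'+e$ with $k'\in K$ and $e\in E$, and necessarily $e\in E_0$. Thus $-\ip{k}{y}=\ip{k'}{y}\le0$, which proves \eqref{eq:polar}.

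By Lemma~\ref{lem:facts}(b) and (d), the positive part of the bounded sequence $\ip{k_0}{x_n}$ vanishes in the mean. Since $\ip{k_0}{z_n}\to0$, the sequence itself vanishes in the mean.

Consider now indices $n_1<n_2<\dots$ such that $\omega_{n_j}\to0$, $\ip{k_0}{x_{n_j}}\to0$ and $x_{n_j}\weakto y$. By Lemma~\ref{lem:facts}(b) and (d) and by \eqref{eq:polar}, we have $y\in W^\perp$. The vectors $y_j=x_{n_j}-y$ thus satisfy $\ip{k}{y_j}=\ip{k}{x_{n_j}}$ for all $k\in K$. Lemma~\ref{lem:hump}, with $V=\spn(S-S)$ and $Q=\RR_+M0$, gives $y_j\to0$. Therefore $P_Wx_{n_j}\to0$.

As $(x_n)$ is bounded, it follows that for every $\varepsilon>0$ there is $\delta>0$ with
\[
\{n\mid\norm{P_Wx_n}>\varepsilon\}\subseteq\{n\mid n<1/\delta\}\cup\{n\mid\omega_n>\delta\}\cup\{n\mid|\ip{k_0}{x_n}|>\delta\}.
\]
The right-hand side is negligible, so $\norm{P_Wx_n}$ vanishes in the mean. In particular $P_Wz_n\to0$. Finally, $P_{W^\perp}z_n\to0$, because $z_n\weakto0$ and $\dim W^\perp<+\infty$.
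\end{proof}

For paramonotone operators no averaging is needed.

\begin{theorem}\label{thm:iter}
Under the assumptions of Theorem~\ref{thm:avg}, including \eqref{eq:K} at $u$, suppose that $M$ is paramonotone. Then $x_n\to u$ strongly.
\end{theorem}

\begin{proof}
Again let $u=0$. Define bounded sequences by
\[
r_0=x_0,\qquad(1+\lambda_n)r_n=r_{n-1}+\lambda_nx_n,\qquad d_n=r_n-x_n .
\]
Fix $(c,m)\in\Graph M$ and put $h_n=\ip{d_n}{c}+\ip{m}{r_n-c}$. By Lemma~\ref{lem:facts}(c),
\[
(1+\lambda_n)h_n-h_{n-1}=\lambda_n\ip{m}{x_n-c}-\ip{x_n-x_{n-1}}{c}\le\varepsilon_n .
\]
Hence $(1+\lambda_n)h_n^+\le h_{n-1}^++\varepsilon_n$. So $(h_n^+)$ converges and $\sum_n\lambda_nh_n^+<+\infty$, and the limit must be zero. This shows that
\begin{equation}\label{eq:limsup}
\limsup_{n\to+\infty}\bigl(\ip{d_n}{c}+\ip{m}{r_n-c}\bigr)\le0\qquad\text{for all }(c,m)\in\Graph M.
\end{equation}

From $r_{n-1}-r_n=\lambda_nd_n$ we obtain
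\[
2\sum_{k=1}^n\lambda_k\ip{d_k}{r_k}=\norm{r_0}^2-\norm{r_n}^2-\sum_{k=1}^n\lambda_k^2\norm{d_k}^2 ,
\]
which is bounded in $n$. Thus, for every $\varepsilon>0$, the set $\{n\mid\ip{d_n}{r_n}\ge-\varepsilon\}$ is not negligible. On the other hand, the recursion for $r_n$ gives
\[
\sum_{k=1}^n\lambda_k\norm{P_Wr_k}\le\norm{r_0}+\sum_{k=1}^n\lambda_k\norm{P_Wx_k}.
\]
By Theorem~\ref{thm:avg}, $\norm{P_Wx_n}+\norm{P_Wr_n}$ vanishes in the mean. Consequently, there is a subsequence along which $P_Wr_n\to0$, $P_Wd_n\to0$ and $\liminf\ip{d_n}{r_n}\ge0$. Since $\dim W^\perp<+\infty$, a further subsequence of $(r_n,d_n)$ converges strongly to some $(r,d)\in W^\perp\times W^\perp$ with $\ip{d}{r}\ge0$.

By \eqref{eq:limsup}, we have $\ip{m-d}{c-r}\ge\ip{d}{r}\ge0$ for all $(c,m)\in\Graph M$. Maximality gives $d\in Mr$, and the choice $(c,m)=(r,d)$ then gives $\ip{d}{r}=0$. As $0\in M0$, paramonotonicity yields $r\in S\subseteq W$ and $d\in M0\subseteq W$. Hence $r=d=0$, and a subsequence of $x_n=r_n-d_n$ tends to $0$. By Lemma~\ref{lem:facts}(a), $(\norm{x_n})$ converges, so $x_n\to0$.
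\end{proof}

\section{Necessity of the cone condition}\label{sec:neg}

We now prescribe the problem and look for an unfavorable way of splitting it.

\begin{problem}\label{prob:split}
Let $C\ne\Hh$ be a closed affine subspace and let $B$ be any maximally monotone operator with $\zer B=C$. Let $M$ be maximally monotone and paramonotone, with $\dom M\subseteq C$ and $S=\zer M\ne\emptyset$. A \emph{splitting} of $M$ is a pair $(A,D)$ as in Problem~\ref{prob:main} such that $A+N_C$ is maximally monotone and $A+D+N_C=M$. Decide whether Algorithm~\ref{alg:main} converges strongly for every splitting of $M$.
\end{problem}

Every maximally monotone, paramonotone operator with a zero fits this framework after one scalar constraint is added. It suffices to pass to $M\times N_{\{0\}}$ on $\Hh\times\RR$, which does not affect \eqref{eq:K}.

The following lemma provides an orbit of the proximal point algorithm in $\ell^2$, whose canonical basis we denote by $(e_j)$. The function $\chi$ will be needed only in Section~\ref{sec:convex}.

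\begin{lemma}\label{lem:path}
Let $(\lambda_n)$ be positive and not summable, and let $\chi:(0,1]\to(0,1]$ be any function. There exist integers $0=N_0<N_1<\dots$, vectors $s_n\in\ell^2$ $(n\ge0)$, numbers $r_n\in(0,1]$, and affine functions $f_n$ on $\ell^2$ with gradients $g_n=(s_{n-1}-s_n)/\lambda_n$ $(n\ge1)$, such that
\begin{enumerate}[label=(\alph*)]
\item $\frac12\le\norm{s_n}\le1$, and $s_{n-1},s_n\in\RR_+e_j+\RR_+e_{j+1}$ whenever $N_{j-1}<n\le N_j$;
\item $f_n(s_n)>0$ and $f_n(s_k)\le f_k(s_k)$ for all $n,k\ge1$;
\item $\norm{g_n}\le\chi(r_n)$ and $f_n(0)\le-2r_n\norm{g_n}$;
\item $\limsup_n\norm{\tau_n^{-1}\sum_{k=1}^n\lambda_ks_k}\ge\frac12$.
\end{enumerate}
In particular, $s_n\weakto0$, $g_n\weakto0$, $\ip{g_n}{s_n}>0$ and $\ip{g_n-g_k}{s_n-s_k}\ge0$.
\end{lemma}

\begin{proof}
\emph{A polygon.} For each $j\ge1$, divide the quarter circle from $e_j$ to $e_{j+1}$ into $2^{j+3}$ equal arcs. Let $o_0=e_1,o_1,o_2,\dots$ be all the division points in their natural order. Put
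\[
\gamma_i=\ip{o_{i-1}}{o_i}\in(0,1),\qquad\rho_i=\gamma_1^2\cdots\gamma_i^2,\qquad v_i=\rho_io_i,\qquad h_i=v_{i-1}-v_i,
\]
with $\rho_0=1$. Since $\cos^2t\ge1-t^2$, we have $\rho_i\ge1-\frac{\pi^2}4\sum_{j\ge1}2^{-j-3}\ge\frac12$. Moreover,
\[
\norm{h_i}^2=\rho_{i-1}^2(1-2\gamma_i^3+\gamma_i^4)\le1,\qquad\sigma_i:=\ip{h_i}{o_i}=\rho_{i-1}(\gamma_i-\gamma_i^2)>0 .
\]

Let $l\ge i$. The projection of $o_l$ onto the plane of $o_{i-1}$ and $o_i$ is a nonnegative multiple of a point of their quarter circle that does not precede $o_i$. From $\cos(t+t')\le\cos t\cos t'$ for $t,t'\in[0,\pi/2]$ we get $\ip{o_{i-1}}{o_l}\le\gamma_i\ip{o_i}{o_l}$. Hence $\ip{h_i}{o_l}\le\sigma_i\ip{o_i}{o_l}\le\sigma_i$. With $\eta_i:=\sigma_i(\rho_i-\rho_{i+1})\in(0,1]$, it follows that
\begin{equation}\label{eq:angle}
\ip{h_i}{v_i}\ge\eta_i\qquad\text{and}\qquad\ip{h_i}{v_i-v_l}\ge\eta_i\quad\text{for all }l>i.
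\end{equation}

\emph{The speeds.} Put $\tau_0=0$. Choose $0=n_0<n_1<\dots$ successively so large that $\tau_{n_i}\ge i\,\tau_{n_{i-1}}$ and that the numbers $\alpha_i=1/(\tau_{n_i}-\tau_{n_{i-1}})$ satisfy
\[
\alpha_i\le\chi(\eta_i/4),\qquad\alpha_{i+1}\le\tfrac14\alpha_i\min\{\eta_i,\norm{h_i}^2\}.
\]
Let $s_0=v_0$. For $n_{i-1}<n\le n_i$ set $g_n=\alpha_ih_i$, $s_n=s_{n-1}-\lambda_ng_n$ and $r_n=\eta_i/4$. Then $s_n\in[v_{i-1},v_i]$ and $s_{n_i}=v_i$. Let $N_j=n_i$ for the index $i$ with $o_i=e_{j+1}$.

For $n_{i-1}<n\le n_i$ we have $\ip{s_n}{o_i}\ge\rho_i\ge\frac12$, and (a) follows. Since $\ip{s_k}{o_i}\ge0$ for all $k$, the average in (d) at $n=n_i$ has norm at least $\frac12(1-\frac1i)$. This proves (d).

\emph{The affine functions.} Put $V_i=\sum_{l>i}\alpha_l\norm{h_l}^2$ for $i\ge0$. For $i\ge1$ we have $0<V_i\le\frac43\alpha_{i+1}\le\frac12\alpha_i\eta_i$. Define $F_i(x)=V_i+\alpha_i\ip{h_i}{x-v_i}$, and let $f_n=F_i$ for $n_{i-1}<n\le n_i$.

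We claim that $F_i(v_l)\le V_l$ for all $l\ge0$. For $l\in\{i-1,i\}$ equality holds. For $l>i$, \eqref{eq:angle} gives $F_i(v_l)\le V_i-\alpha_i\eta_i<0$. For $l\le i-2$,
\[
F_i(v_l)=V_{i-1}+\alpha_i\ip{h_i}{v_l-v_{i-1}}\le V_{i-1}+2\alpha_i\le V_{i-1}+\alpha_{i-1}\norm{h_{i-1}}^2=V_{i-2}\le V_l .
\]
Thus $F_i\le F_l$ at both ends of $[v_{l-1},v_l]$, and hence on the whole segment, where $F_l\ge V_l>0$. This is (b). By \eqref{eq:angle}, $F_i(0)\le V_i-\alpha_i\eta_i\le-\frac12\alpha_i\eta_i$. Together with $\norm{g_n}\le\alpha_i$, this gives (c).

Finally, the bounded sequences $(s_n)$ and $(g_n)$ are weakly null by (a), and $\ip{g_n}{s_n}=f_n(s_n)-f_n(0)>0$. Adding the inequalities in (b) for $(n,k)$ and $(k,n)$ gives $\ip{g_n-g_k}{s_n-s_k}\ge0$.
\end{proof}

\begin{theorem}\label{thm:neg}
In the setting of Problem~\ref{prob:split}, suppose that \eqref{eq:K} fails at $u\in S$. Let $(\lambda_n)$ and $(\beta_n)$ be any positive sequences with $\sum_n\lambda_n=+\infty$. Then there are a splitting $(A,0)$ of $M$ and a point $x_0$ such that Algorithm~\ref{alg:main} yields
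\[
P_Cx_n\weakto u,\qquad\inf_n\norm{P_Cx_n-u}\ge\tfrac12,\qquad\limsup_{n\to+\infty}\norm{P_Cz_n-u}\ge\tfrac12 .
\]
In particular, neither $(x_n)$ nor $(z_n)$ converges strongly.
\end{theorem}

\begin{proof}
After a translation, $u=0$ and $C$ is a linear subspace.

\emph{Step 1: the structure of $M$ and $B$.} The operator $M+N_C$ is a monotone extension of $M$, so $Mc=Mc+C^\perp$ for all $c$. In particular $C^\perp\subseteq M0$.

If $b\in By$, then $\ip{b}{y-c}\ge0$ for all $c\in C$, so $b\in C^\perp$. Hence $\Graph B+(C\times\{0\})$ is monotone, and it equals $\Graph B$ by maximality. For $\mu>0$ we obtain
\begin{equation}\label{eq:resB}
J_{\mu B}(s+y)=s+J_{\mu B}y\quad\text{and}\quad J_{\mu B}y\in C^\perp\qquad\text{for all }s\in C,\ y\in C^\perp .
\end{equation}

\emph{Step 2: placing the orbit in $C$.} Apply Lemma~\ref{lem:path} with any $\chi$. Fix a nonincreasing sequence $(\varepsilon_j)$ with $0<\varepsilon_j\le\min\{\lambda_n\mid n\le N_j\}$. We choose orthonormal vectors $e_1,e_2,\dots\in C$ recursively. Given $e_1,\dots,e_{j-1}$, let $E_j$ be their span and put
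\[
Q_j=(S\cap\BB)-(S\cap\BB)+(M0\cap\BB)+C^\perp+E_j .
\]
This set is closed and convex, being the sum of a weakly compact convex set and a closed subspace. It is contained in the cone $K_0+E_j$, which is not the whole space because \eqref{eq:K} fails. Hence there is $y\notin Q_j$ with $\norm y<\varepsilon_j$. Separating $y$ from $Q_j$ gives a unit vector $e_j$ with $\ip{e_j}{q}<\varepsilon_j$ for all $q\in Q_j$. In particular, $e_j$ is orthogonal to $C^\perp+E_j$.

We identify $\ell^2$ with the closed span of these vectors and extend each $f_n$ to $C$ with the same gradient. The sets $S$ and $M0$ are convex and contain $0$. So Lemma~\ref{lem:path}(a) gives, for $N_{j-1}<n\le N_j$, $m\in M0$ and $c\in S$,
\begin{equation}\label{eq:small}
\ip{m}{s_n}\le2\varepsilon_j\max\{1,\norm m\},\qquad|\ip{g_n}{c}|\le2\varepsilon_j\norm{g_n}\max\{1,\norm c\}.
\end{equation}
Note that here $\varepsilon_j\le\lambda_n$ and $\norm{g_n}\le1$.

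\emph{Step 3: lifting the orbit off $C$.} Fix a unit vector $e\in C^\perp$ and put $Y=C+\RR e$. Let $y_0=0$ and
\[
t_n=\ip{e}{y_{n-1}}+\lambda_n,\qquad y_n=J_{\lambda_n\beta_nB}(t_ne)\in C^\perp .
\]
The resolvents of $B$ are monotone and fix $0$. By induction, $\ip{e}{y_n}\ge0$ and $t_n\ge\lambda_n$. Define
\[
x_n=s_n+y_n,\qquad w_n=s_n+t_ne,\qquad a_n=\frac{x_{n-1}-w_n}{\lambda_n}=g_n-e+\zeta_n,
\]
where $\zeta_n=(y_{n-1}-\ip{e}{y_{n-1}}e)/\lambda_n\in Y^\perp$. By \eqref{eq:resB}, $x_n=J_{\lambda_n\beta_nB}w_n$. Thus $(x_n)$ is generated by Algorithm~\ref{alg:main} with $D=0$ for every maximally monotone $A$ such that $a_n\in Aw_n$ for all $n$. Since $P_Cx_n=s_n$, the asserted asymptotic properties follow from Lemma~\ref{lem:path}.

\emph{Step 4: the operator $A$.} Let $\mathcal M=\Graph M\cap(C\times C)$. We claim that for each $(c,m)\in\mathcal M$ there is $\kappa=\kappa(c,m)\ge0$ with
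\begin{equation}\label{eq:kappa}
\ip{m-g_n}{c-s_n}+\kappa t_n\ge0\qquad\text{for all }n\in\NN.
\end{equation}
We have $\ip{m}{c}\ge0$ and
\[
\ip{m-g_n}{c-s_n}\ge\ip{m}{c}-\ip{m}{s_n}-\ip{g_n}{c}.
\]
If $\ip{m}{c}>0$, the right-hand side is positive for all large $n$. The finitely many remaining indices are covered by a large $\kappa$, because $t_n>0$. If $\ip{m}{c}=0$, paramonotonicity gives $c\in S$ and $m\in M0$. Then \eqref{eq:kappa} follows from \eqref{eq:small} and $t_n\ge\lambda_n$.

Now consider the set
\begin{equation}\label{eq:G}
\mathcal G=\{(w_n,a_n)\mid n\in\NN\}\cup\bigl\{\bigl(c,\,m-(1+\kappa(c,m))e\bigr)\bigm|(c,m)\in\mathcal M\bigr\}.
\end{equation}
For two pairs of the first kind, $\ip{a_n-a_k}{w_n-w_k}=\ip{g_n-g_k}{s_n-s_k}\ge0$. Two pairs of the second kind are monotonically related because $M$ is monotone and $e\perp C$. For one pair of each kind, the relevant inner product is the left-hand side of \eqref{eq:kappa}. So $\mathcal G$ is monotone.

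Let $A$ be any maximally monotone operator whose graph contains $\mathcal G$. If $m\in Mc$, then $(c,P_Cm)\in\mathcal M$ by Step 1, and therefore $m\in Ac+C^\perp=Ac+N_C(c)$. Thus $A+N_C$ is a monotone extension of $M$, and $A+N_C=M$ by maximality.
\end{proof}

Combining the three theorems, we arrive at the characterization.

\begin{theorem}\label{thm:char}
In the setting of Problem~\ref{prob:split}, fix $\theta\in\{0,1\}$ and sequences $(\lambda_n)$, $(\beta_n)$ satisfying (ii) and (iii) of \eqref{eq:H}. The following statements about Algorithm~\ref{alg:main} are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $(x_n)$ converges strongly for every splitting of $M$ and every starting point;
\item $(z_n)$ converges strongly for every splitting of $M$ and every starting point;
\item condition \eqref{eq:K} holds at every $u\in S$.
\end{enumerate}
More precisely, a point $u\in S$ is the weak but not the strong limit of $(z_n)$, for some splitting and some starting point, if and only if \eqref{eq:K} fails at $u$.
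\end{theorem}

\begin{proof}
Every splitting satisfies \eqref{eq:H}. The implication (a)$\Rightarrow$(b) is clear, (b)$\Rightarrow$(c) is Theorem~\ref{thm:neg}, and (c)$\Rightarrow$(a) is Theorem~\ref{thm:iter}. In the situation of Theorem~\ref{thm:neg}, the weak limit of $(z_n)$ lies in $S\subseteq C$ and $P_Cz_n\weakto u$, so this limit is $u$. Together with Theorem~\ref{thm:avg}, this proves the last assertion.
\end{proof}

\begin{remark}
Statement (c) involves neither $B$ nor the parameters. When it fails, no other description of $C$ and no faster growth of $(\beta_n)$ guarantees strong convergence for all splittings, not even the choice $B=N_C$. On the other hand, the operator $A$ in Theorem~\ref{thm:neg} is built from $B$ and the parameters, and we claim no constraint qualification for it beyond (i) of \eqref{eq:H}. Assumptions on the individual operators, such as the strong monotonicity of $A$ in \cite[Theorems 2 and 4]{BB}, can still give strong convergence when \eqref{eq:K} fails.
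\end{remark}

\section{Convex minimization problems}\label{sec:convex}

If $M$ is a subdifferential, it is natural to admit only subdifferentials as splittings. We call a proper, convex and lower semicontinuous function $f$ with $S=\argmin f\ne\emptyset$ \emph{well-posed} if $f(y_k)\to\min f$ implies $d_S(y_k)\to0$.

\begin{theorem}\label{thm:convex}
In the setting of Problem~\ref{prob:split}, let $M=\partial f$, where $f$ is well-posed, $\dom f\subseteq C$ and $S=\argmin f$ is bounded. Then the operator in Theorem~\ref{thm:neg} can be chosen as $A=\partial\Phi$, where $\Phi$ is proper, convex and lower semicontinuous and $\Phi=f$ on $C$. Consequently, Theorem~\ref{thm:char} remains true for such $M$ if only splittings $(\partial\Phi,0)$ with $\Phi=f$ on $C$ are admitted.
\end{theorem}

\begin{proof}
Normalize $u=0$ and $\min f=0$, and choose $R\ge1$ with $S\subseteq R\BB$. Put
\[
\chi(r)=\min\Bigl\{1,\ \inf\Bigl\{\frac{f(x)}{d_S(x)}\Bigm|d_S(x)\ge r\Bigr\}\Bigr\}.
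\]
If $d_S(x)\ge r$, then the point $x'\in[P_Sx,x]$ with $d_S(x')=r$ satisfies $f(x')/r\le f(x)/d_S(x)$ by convexity. Well-posedness therefore gives $\chi(r)>0$.

Carry out Steps 1--3 of the proof of Theorem~\ref{thm:neg} with this $\chi$, requiring in addition that $2R\varepsilon_j\le r_n$ for all $n\le N_j$. For $x\in C$, Lemma~\ref{lem:path}(c) and \eqref{eq:small} give
\[
f_n(x)=f_n(0)+\ip{g_n}{P_Sx}+\ip{g_n}{x-P_Sx}\le\norm{g_n}\bigl(d_S(x)-r_n\bigr).
\]
The right-hand side is nonpositive if $d_S(x)\le r_n$. Otherwise it is at most $\chi(r_n)d_S(x)\le f(x)$. Hence $f_n\le f$ on $C$.

For $(c,m)\in\mathcal M$ define $f_{c,m}(s)=f(c)+\ip{m}{s-c}$, so that $f_{c,m}\le f$. We claim that there is $\kappa(c,m)\ge0$ with
\begin{equation}\label{eq:kappa2}
f_{c,m}(s_n)\le\kappa(c,m)\,t_n\qquad\text{for all }n\in\NN.
\end{equation}
We have $f_{c,m}(0)\le f(0)=0$. If $f_{c,m}(0)<0$, then $f_{c,m}(s_n)<0$ for all large $n$, and a large $\kappa(c,m)$ covers the remaining indices. If $f_{c,m}(0)=0$, then $m\in\partial f(0)$ and $f_{c,m}(s_n)=\ip{m}{s_n}$, so \eqref{eq:small} applies.

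Let $\Phi=+\infty$ outside $Y$. For $s\in C$ and $t\in\RR$ set
\[
\Phi(s+te)=-t+\max\Bigl\{\sup_{n\in\NN}f_n(s),\ \sup_{(c,m)\in\mathcal M}\bigl(f_{c,m}(s)-\kappa(c,m)t\bigr)\Bigr\}.
\]
This function is convex and lower semicontinuous. By the Br{\o}ndsted--Rockafellar theorem, a proper, convex and lower semicontinuous function is the supremum of its affine minorants that touch its graph (see \cite{Phelps}). Since $f_n\le f$, it follows that $\Phi=f$ on $C$. In particular, $\Phi$ is proper.

At $w_n=s_n+t_ne$ the maximum equals $f_n(s_n)$, by Lemma~\ref{lem:path}(b) and \eqref{eq:kappa2}. Hence $a_n\in g_n-e+Y^\perp\subseteq\partial\Phi(w_n)$. For $(c,m)\in\mathcal M$, the maximum at the point $c$ equals $f_{c,m}(c)$, so $m-(1+\kappa(c,m))e\in\partial\Phi(c)$. Thus $\Graph\partial\Phi$ contains the set \eqref{eq:G} formed with the present constants. As at the end of Step 4, we conclude that $\partial\Phi+N_C=M$.
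\end{proof}

\section{Examples}\label{sec:ex}

We first test condition \eqref{eq:K} on some familiar problems.

\begin{example}
Condition \eqref{eq:K} holds at $u$ if $S-S$ has nonempty interior. It also holds if $Mu$ has an interior point $m_0$, in which case one takes $E=\RR m_0$. The two mechanisms can share the space. It suffices that $\spn(S-S)$ contains a closed subspace $V$ and that $Mu$ contains a neighborhood of $0$ relative to $V^\perp$.
\end{example}

\begin{example}
Let $\Hh=\ell^2$ and $A=\partial\norm{\cdot}_1$, and let $B$, $D$ and the parameters be arbitrary subject to Problem~\ref{prob:main} and \eqref{eq:H}. For $u\in S$, choose $v\in Au$ with $-v\in Du+N_C(u)$. Since $v\in\ell^2$, there is $J$ such that $|v_j|\le\frac12$, and hence $u_j=0$, for all $j>J$. If $\norm h\le\frac12$ and $h_1=\dots=h_J=0$, then $v+h\in Au$, so $h\in Mu$. Thus \eqref{eq:K} holds at every solution, and the averages converge strongly. If $D$ is cocoercive, so do the iterates. This is a counterpart, for penalty schemes, of the strong convergence of iterative thresholding \cite{DDD}.
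\end{example}

\begin{example}
Let $C\neq\Hh$ be a closed subspace with an infinite orthonormal basis $(c_j)_{j\in\NN}$, and let $Q=\{\sum_jt_jc_j\mid|t_j|\le1/j\}$. Let $f$ be one of the functions
\[
\tfrac12\norm{\cdot}^2+\delta_C,\qquad\sum_jj\ip{c_j}{\cdot}^2+\delta_C,\qquad d_Q+\delta_C .
\]
The first is strongly convex and the second has compact sublevel sets. For the third, the proximal point algorithm with nonsummable steps terminates after finitely many iterations.

All three functions are well-posed, $S$ is compact and contains $0$, and $\partial f(0)=C^\perp$. Hence $K_0=\spn S+C^\perp$. If \eqref{eq:K} held at $0$, then $C=\spn S+P_CE$ would be a countable union of compact sets, contrary to Baire's theorem. By Theorem~\ref{thm:convex}, for each of these functions and all nonsummable step sizes there is a convex splitting whose averages do not converge strongly.
\end{example}

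The last two examples concern the assumptions of our theorems.

\begin{example}
Paramonotonicity cannot be omitted from Theorem~\ref{thm:iter} or from Theorem~\ref{thm:neg}. Let $C\ne\Hh$ be a closed subspace, let $\Omega:C\to C$ be a skew linear isometry, and let $M=\Omega P_C+N_C$. Then $S=\{0\}$ and $K_0=C^\perp$. Take $B=N_C$ and $(\lambda_n)\in\ell^2\setminus\ell^1$.

If $\dim C=2$, then \eqref{eq:K} holds. For $A=\Omega P_C$, $D=0$ and $x_0\in C\setminus\{0\}$, however, $\norm{x_n}^2=\norm{x_0}^2\prod_{k\le n}(1+\lambda_k^2)^{-1}$ does not tend to $0$.

If $\dim C=+\infty$, then \eqref{eq:K} fails. Since $\Omega^2=-\Id$, every $m\in\Hh$ belongs to $Mc$ for some $c\in C$, and $\ip{m}{c}=0$. Summing the inequalities in Lemma~\ref{lem:facts}(c) gives $\sup_n\tau_n\ip{m}{z_n}<+\infty$ for every $m\in\Hh$. By the uniform boundedness principle, $\norm{z_n}=O(1/\tau_n)$ for every splitting.
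\end{example}

\begin{example}
Well-posedness cannot be omitted from Theorem~\ref{thm:convex}. Let $C\ne\Hh$ be an infinite-dimensional closed subspace, and let $T:C\to C$ be compact, self-adjoint and injective. Put $f(x)=\norm{Tx}$ on $C$ and $f=+\infty$ elsewhere. Then $S=\{0\}$ and $\partial f(0)=T(\BB\cap C)+C^\perp$, so \eqref{eq:K} fails by Baire's theorem.

Take $B=N_C$ and $(\lambda_n)\in\ell^2\setminus\ell^1$. By Theorem~\ref{thm:neg}, some splitting of $\partial f$ does not converge strongly. We show, by adapting Bruck's argument for even functions \cite{Bruck}, that every splitting $(\partial\Phi,0)$ with $\Phi=f$ on $C$ does.

The function $y\mapsto\min\{\norm p\mid p\in C^\perp,\ Ty+p\in\partial\Phi(0)\}$ is finite, convex and lower semicontinuous on $\BB\cap C$. It is therefore continuous at $0$, and so bounded by some $\kappa$ on $\varepsilon\BB\cap C$ for some $\varepsilon\in(0,1)$. The subgradient inequality gives $\Phi(w)\ge\varepsilon f(P_Cw)-\kappa d_C(w)$ for all $w\in\Hh$. For $c\in C$ we have
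\[
\norm{x_i-c}^2+d_C(w_i)^2=\norm{w_i-c}^2\le\norm{x_{i-1}-c}^2+2\lambda_i\bigl(f(c)-\Phi(w_i)\bigr),
\]
and hence
\begin{equation}\label{eq:even}
\norm{x_i-c}^2\le\norm{x_{i-1}-c}^2+2\lambda_i\bigl(f(c)-\varepsilon f(x_i)\bigr)+\kappa^2\lambda_i^2 .
\end{equation}
With $c=0$ we see that $\norm{x_i}$ has a limit $\rho$ and that $\liminf_if(x_i)=0$.

Suppose that $\rho>0$, and fix $k$ so large that $f(x_i)>0$ for all $i>k$. There are infinitely many $n$ with $f(x_n)=\min_{k<i\le n}f(x_i)$. Along these indices $f(x_n)\to0$, and hence $x_n\weakto0$. Summing \eqref{eq:even} over $k<i\le n$ with $c=-\varepsilon x_n$ gives
\[
(1+\varepsilon)^2\norm{x_n}^2\le\norm{x_k+\varepsilon x_n}^2+\kappa^2\sum_{i>k}\lambda_i^2 .
\]
Letting first $n$ and then $k$ tend to infinity, we obtain $(1+\varepsilon)^2\rho^2\le(1+\varepsilon^2)\rho^2$, which is a contradiction. Thus $x_n\to0$.
\end{example}

\end{document}
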